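# Can Nonlinear Processors Make Gaussian Views Conditionally Independent? A Harmonic-Mean Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretext-based self-supervised learning is best understood under Conditional Independence (CI) of the input and the pretext label given the downstream label. Teng, Huang and He (2022) proposed to enforce CI with a learned processor, assuming that a suitable one exists. We ask whether processors exist when the two views are copies of the label with correlated Gaussian noise, and both may be processed. In one dimension linear processors always fail, yet we show that nonlinear ones can succeed. They create exact CI when the noise covariance exceeds the harmonic mean of the two noise variances, while leaving one view unchanged with probability arbitrarily close to one. Below this threshold, any non-constant Lipschitz map or quantizer on one view forces every processor of the other view to be useless. Both results extend to arbitrary dimension through a Lyapunov equation.

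## 1 INTRODUCTION

Pretext-based self-supervised learning fits a representation of an input $x$ by predicting a handcrafted target $z$, and reuses it to predict a label $y$. Lee et al. (2021) proved that few labels suffice when $x\perp z\mid y$. Since this condition usually fails, Teng et al. (2022) introduced a processor $f$ with the goal $f(x)\perp z\mid y$. They showed that their loss misses this goal when downstream samples are scarce.

That analysis starts from the assumption that a good processor exists. If $x$ and $z$ are copies of $y$ with correlated Gaussian noise, none does. However, the pretext label is a design choice, so it can be processed too. This suggests a question:

> *Can separate processors of two Gaussian views make $f(x)\perp g(z)\mid y$ hold, while both outputs remain informative about $y$?*

Gaussian problems usually have linear solutions, and in one dimension no linear pair works. Nevertheless, the answer can be yes. Take independent standard normals $N_1,N_2$ and let
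$$x=y+N_1+N_2,\qquad z=y+N_1+2N_2. \tag{1}$$
Let $f(x)$ be the sign and binary significand of $x$, that is, its floating-point form without the exponent. Let $g(z)$ be a coin with success probability $e^{-z^2/2}$. Then $f(x)$ and $g(z)$ are exactly independent at every value of $y$.

Section 2 formulates the problem. Section 3 constructs processors for an open set of noise covariances. Section 4 proves the converse and derives the threshold, and Section 5 works out examples. Proofs are in the supplementary material.

Our contributions are the following.

- *Novelty*: Nonlinear processing can create exact CI in Gaussian models where linear processing cannot, at an arbitrarily small cost in downstream risk.
- *Technical Contributions*: For scalar views, we locate the threshold at the harmonic mean of the noise variances. The converse uses only the behavior of one processor near a single point, and assumes nothing about the other.
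- *Scope*: The results concern exact CI at the population level. The converse does not cover the threshold itself, or pairs in which neither processor meets the local condition of Definition 1.

## 2 NOTATIONS AND PROBLEM FORMULATION

**Data Distribution.** Let $y\sim\mathcal N(0,\Sigma_y)$ in $\mathbb R^d$, with $\Sigma_y\succ0$, and let
$$x=y+n_1,\qquad z=y+n_2,\qquad \begin{pmatrix}n_1\\ n_2\end{pmatrix}\sim\mathcal N\left(0,\begin{pmatrix}A&C\\C^\top&B\end{pmatrix}\right).$$
The noise is nondegenerate and independent of $y$. We assume that $C$ is invertible, so CI fails in every direction. For $d=1$ we write $a,b,c$ for $A,B,C$. The density of $\mathcal N(0,A)$ is $\phi_A$.

**Processors.** A processor is a measurable function of one view and a private random seed. We seek pairs satisfying
$$f(x)\perp g(z)\mid y. \tag{CI}$$
A processor is *informative* if its output is not independent of $y$. We measure the two processors by
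$$\mathrm{exc}(f)=\min_W\mathbb E\|y-Wf(x)\|^2-\mathbb E\|y-\mathbb E[y\mid x]\|^2,$$
$$\mathrm{sig}(g)=\sup_{\mathcal V}\mathrm{Var}\big(\mathbb P(g(z)\in\mathcal V\mid y)\big),$$
where $f(x)$ is square integrable whenever its risk is considered. Criterion (C2) of Teng et al., taken over all processors, says that $\mathrm{exc}(f)=0$. The processor $g$ is informative exactly when $\mathrm{sig}(g)>0$.

**Critical Covariance.** Put $\Gamma=C^\top A^{-1}$ and $\Lambda=I-\Gamma$, so that $\mathbb E[z\mid x,y]=\Gamma x+\Lambda y$. We call $\Lambda$ *stable* if its spectral radius is below one. In that case, define
$$S=\sum_{j\ge0}\Lambda^j\,\Gamma A\Gamma^\top(\Lambda^\top)^j,\qquad\text{so that}\qquad S=\Lambda S\Lambda^\top+\Gamma A\Gamma^\top. \tag{2}$$
Our results compare $S$ with the pretext noise $B$. For $d=1$, stability means $0<c<2a$. Then
$$S=\frac{ac}{2a-c},\qquad\text{and } S-b\text{ has the sign of }\ c-\frac{2ab}{a+b}. \tag{3}$$

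## 3 CONSTRUCTING PROCESSORS $f$ AND $g$

In this section, $\Lambda$ is stable and $B\prec S$. We design the processors in Section 3.1 and state their guarantees in Section 3.2.

### 3.1 Processor Design

**The pretext processor.** Fix $\theta\in\mathbb R^d$. Let $g(z)\in\{0,1\}$ satisfy
$$\mathbb P(g(z)=1\mid z)=\exp\!\big(-\tfrac12(z-\theta)^\top(S-B)^{-1}(z-\theta)\big). \tag{4}$$
Observing $g(z)=1$ pulls the mean of $x$ towards $\theta$ and reduces its covariance. With the width chosen in (4), a single linear map accounts for both effects. Write $\|x\|_A=\|A^{-1/2}x\|$ and $M=I-CS^{-1}$.

**Lemma 1 (Conditioning Is Rescaling).** *The matrix $M$ is invertible, and its operator norm $\kappa$ with respect to $\|\cdot\|_A$ is below one. For every $y$, the law of $x$ given $y$ and $g(z)=1$ equals the law of $\theta+M(x-\theta)$ given $y$.*

**The input processor.** The map in Lemma 1 does not depend on $y$. Any $f$ that is invariant under it therefore satisfies (CI). We let $f$ select one point from each orbit.

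Given $R>0$, choose $\theta$ with $\|\theta\|_A=2R/(1-\kappa)$. Set $f(\theta)=\theta$, and otherwise
$$f(x)=\theta+M^{j(x)}(x-\theta),\qquad j(x)=\min\{j\in\mathbb Z:\|M^j(x-\theta)\|_A\le\|\theta\|_A+R\}. \tag{5}$$

### 3.2 Rationality of the Design

**Theorem 1 (Exact CI at Small Cost).** *Suppose that $\Lambda$ is stable and $B\prec S$. The pair (4)–(5) satisfies (CI), and $f(x)=x$ whenever $\|x\|_A\le R$. Moreover, there is a constant $K$, depending only on the model, such that for every $\varepsilon\in(0,1/2]$ some choice of $R$ gives*
$$\mathrm{exc}(f)\le\varepsilon,\qquad \mathrm{sig}(g)\ge\varepsilon^K.$$

The hypotheses are strict inequalities, so they hold on an open set of models. The pretext signal decreases with $\varepsilon$, and we show next that some polynomial decrease is unavoidable.

## 4 SUBCRITICAL CORRELATION PROVABLY FAILS

Section 4.1 rules out the obvious processors. Section 4.2 gives the main impossibility result, and Section 4.3 combines it with Theorem 1.

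### 4.1 Warm-Up: One-Sided, Linear and Lossless Processors

**Proposition 1.** *The following hold in every model of Section 2.*

1. *If $f(x)\perp z\mid y$, then $f$ is uninformative. Even zero partial covariance, which is Criterion (C1) of Teng et al., forces $\mathbb E[f(x)y^\top]=0$.*
2. *If linear maps $f,g$ satisfy (CI) and $g$ is informative, then $\mathrm{exc}(f)\ge\lambda_{\min}(\mathrm{Cov}(\mathbb E[y\mid x]))>0$. For $d=1$, $f$ is zero.*
3. *Every pair satisfying (CI) has $\mathrm{sig}(g)\le K\,\mathrm{exc}(f)$, where $K$ depends only on the model.*

Theorem 1 therefore needs two processors, nonlinearity, and a positive $\varepsilon$.

### 4.2 Results for General Processors

**Definition 1 (Sharp Processor).** *A processor $f$ is sharp if there are a point $x^0$ and an output event $\mathcal U$ such that, for almost every $x$ in some neighborhood of $x^0$,*
$$\mathbb P(f(x)\in\mathcal U\mid x)=\mathbf 1\{x_i>x^0_i\text{ for all }i\}.$$

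For $d=1$, a deterministic map is sharp if it has a jump, or a nonzero derivative at one point. This covers every non-constant Lipschitz network, decision tree and quantizer.

In any dimension, coordinatewise quantizers are sharp. So is every map that is continuous and injective on some ball, including (5) and any map that is $C^1$ near a point where its Jacobian has rank $d$. Sharp processors are informative, because Gaussian convolution is injective.

**Theorem 2 (Failure Below the Threshold).** *Suppose that $\Lambda$ is stable and $B\succ S$. If $f$ is sharp and $(f,g)$ satisfies (CI), then $g$ is uninformative.*

We outline why the same matrix $S$ appears. The function $G(y)=\mathbb P(g(z)\in\mathcal V\mid y)$ extends to complex $y$. We show that (CI) bounds $|G(it)|$, up to a subexponential factor and a bounded shift, by its average after one step of the chain
$$t\longmapsto\Lambda t+\Gamma n,\qquad n\sim\mathcal N(0,A).$$
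The stationary law of this chain is $\mathcal N(0,S)$. The a priori bound on $|G(it)|$ is $e^{t^\top B^{-1}t/2}$, which is integrable under that law exactly when $B\succ S$. Running the chain then shows that $G$ grows too slowly to be non-constant.

### 4.3 The Harmonic-Mean Threshold

Call a model *repairable* if some pair satisfies (CI) with one processor sharp and the other informative. The sharp processor may act on either view.

**Theorem 3 (Threshold).**

1. *Let $d=1$ and $c\ne2ab/(a+b)$. The model is repairable if and only if*
$$c>\frac{2ab}{a+b}.$$
2. *Let $A,B,C$ be diagonal, with entries $a_i,b_i$ and $c_i>0$. The model is repairable if $c_i>2a_ib_i/(a_i+b_i)$ for some $i$. It is not repairable if the reverse strict inequality holds for all $i$.*
3. *Let $C$ be symmetric. The model is not repairable if $C\prec0$, or if $0\prec C\prec A$ and $C\prec B$.*

The last case describes a common nuisance added to both views, on top of independent noise. Such a nuisance cannot be repaired, however small it is.

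**Remark 1.** For $d=1$, the Fisher information of $(x,z)$ about $y$, minus the sum of the two separate Fisher informations, equals
$$\frac{c\,\big(c(a+b)-2ab\big)}{ab\,(ab-c^2)}.$$
Off the boundary, positively correlated views are thus repairable exactly when they carry more information than independent views would.

## 5 EXAMPLES

**The significand.** Model (1) has $(a,b,c)=(2,5,3)$, so $S=6$ and $M=1/2$. Take $\theta=0$. Then
$$x\mid y\sim\mathcal N(y,2),\qquad x\mid y,\,g(z)=1\sim\mathcal N(y/2,\,1/2).$$
A successful coin halves $x$ in distribution, which changes neither its sign nor its significand. The coin is informative, since $\mathbb P(g(z)=1\mid y)=e^{-y^2/12}/\sqrt6$. The processor also retains the Bayes classifier of $\mathrm{sign}(y)$.

Now add independent Gaussian noise of variance $\sigma^2$ to $z$. The model is repairable for $\sigma^2<1$ and is not repairable for $\sigma^2>1$.

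**Size of the window.** Nondegeneracy requires $c<\sqrt{ab}$, so the repairable covariances lie between the harmonic and geometric means. The window widens as the views become unequal:

| Variance ratio $a/b$ | 1 | 4 | 9 | 100 |
|---|---|---|---|---|
| Critical noise correlation | 1 | 0.8 | 0.6 | 0.198 |

When the pretext label is the cleaner view, Theorem 1 applies throughout the window.

## 6 RELATED WORKS

**Theory for Self-Supervised Learning.** Lee et al. (2021) assume exact or approximate CI, and Tosh et al. (2021) assume multi-view redundancy. Du and Xiang (2024) characterize exact linear downstream prediction without CI. Zaiem et al. (2021) rank candidate pretext labels by an estimate of CI. The closest work is Teng et al. (2022), from which we take the processor and its two criteria. Their negative results concern minimizers of empirical losses. Theorem 2 holds for every learning rule and with unlimited data.

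**Nonlinear Processing of Gaussian Variables.** Linear maps are optimal for Gaussian maximal correlation (Lancaster, 1957), and noisy linear maps are optimal for the Gaussian information bottleneck (Chechik et al., 2005). Theorem 1 shows that enforcing CI behaves differently. We know of no earlier construction or threshold for this problem. The Fisher information comparison in Remark 1 is familiar in neural coding (Hu et al., 2014).

**Techniques.** Our construction resembles the lognormal moment example of Stieltjes (1894), where exponential tilting translates a Gaussian and a periodic function does not notice. In the converse, division by a slowly decreasing Fourier transform follows Ehrenpreis (1960), and the last step is the argument of Hardy (1933). Markov chains were used to prove Liouville theorems for rescaling equations by Bogachev et al. (2015).

## 7 FUTURE WORK

We have shown that nonlinear processors can make correlated Gaussian views conditionally independent, and have located the threshold when one processor is sharp. We conjecture that the scalar threshold is unchanged without sharpness, but have not proved it. The boundary case is also open, as is a full classification when $B-S$ is indefinite or $\Lambda$ is unstable. Finally, our pretext label is a single bit, and we claim no saving in downstream labels. Whether richer labels of this kind give such a saving is a natural next question.

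---

# Supplementary Material

Section A proves Theorem 1, Section B proves Proposition 1, and Sections C and D prove Theorems 2 and 3. The constant $K$ may change from line to line. It depends only on the model and, in Section C, on the sharp processor.

## A Proof of Theorem 1

By Lemma 1, for $x\ne\theta$ the sequence $\|M^j(x-\theta)\|_A$ decreases strictly from $\infty$ to $0$ as $j$ runs through $\mathbb Z$. Hence (5) is well defined, and
$$f(\theta+M(x-\theta))=f(x).$$
By Lemma 1 again, $f(x)$ has the same law given $y$ and $g(z)=1$ as it has given $y$ alone. Since $g(z)$ is binary, (CI) follows.

If $\|x\|_A\le R$, then $\|x-\theta\|_A\le\|\theta\|_A+R$, whereas
$$\|M^{-1}(x-\theta)\|_A\ge\frac{\|\theta\|_A-R}{\kappa}>\|\theta\|_A+R.$$
So $j(x)=0$ and $f(x)=x$.

For all $x$ we have $\|f(x)\|_A\le 2\|\theta\|_A+R\le5R/(1-\kappa)$. Write $\mathbb E[y\mid x]=Tx$, where $T=\Sigma_y(\Sigma_y+A)^{-1}$. Taking $W=T$ gives
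$$\mathrm{exc}(f)\le\mathbb E\|T(f(x)-x)\|^2\le K\,\mathbb E\big[\|x\|_A^2\mathbf 1\{\|x\|_A>R\}\big]\le Ke^{-R^2/K}.$$

Let $Q=(y-\theta)^\top S^{-1}(y-\theta)$. Then $\mathbb P(g(z)=1\mid y)=G_0e^{-Q/2}$, where $G_0>0$ does not depend on $\theta$. Each of the events $\{Q\le1\}$ and $\{2\le Q\le3\}$ has probability at least $e^{-K(1+R^2)}$. Hence $\mathrm{sig}(g)\ge e^{-K(1+R^2)}$. Taking $R^2$ to be a large constant times $\log(1/\varepsilon)$ finishes the proof. ∎

### A.1 Proof of Lemma 1

Let $n_3\sim\mathcal N(0,S-B)$ be independent of everything else. The probability (4) is proportional to the conditional density of $z+n_3$ at $\theta$, given $z$. By Bayes' rule, conditioning on $g(z)=1$ has the same effect on $x$ as conditioning on $z+n_3=\theta$. Thus
$$x\mid y,\,g(z)=1\ \sim\ \mathcal N\big(\theta+M(y-\theta),\ A-CS^{-1}C^\top\big).$$

Equation (2) reads $\Gamma S+S\Gamma^\top=\Gamma(A+S)\Gamma^\top$. Multiply on the left by $\Gamma^{-1}=AC^{-\top}$ and on the right by its transpose:
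$$SC^{-1}A+AC^{-\top}S=A+S.$$
Now multiply on the left by $CS^{-1}$ and on the right by its transpose:
$$AS^{-1}C^\top+CS^{-1}A=CS^{-1}AS^{-1}C^\top+CS^{-1}C^\top.$$
This says that $MAM^\top=A-CS^{-1}C^\top$, so the two laws agree.

Finally, $S\succ B$ and $C$ is invertible, so
$$0\prec A-CB^{-1}C^\top\prec MAM^\top\prec A.$$
Hence $M$ is invertible and $\kappa<1$. ∎

## B Proof of Proposition 1

**Part 1.** Fix an event $\mathcal U$. Let $\tilde F$ be the convolution of $x\mapsto\mathbb P(f(x)\in\mathcal U\mid x)$ with $\phi_{A-CB^{-1}C^\top}$. Then
$$\mathbb P(f(x)\in\mathcal U\mid y,z)=\tilde F\big(y+CB^{-1}(z-y)\big).$$
Under CI, this continuous function does not depend on $z$. As $CB^{-1}$ is invertible, $\tilde F$ is constant.

The partial covariance of $f(x)$ and $z$ given $y$ is
$$\mathbb E[f(x)n_2^\top]=\mathbb E[f(x)x^\top](\Sigma_y+A)^{-1}C.$$
If it vanishes, then so does $\mathbb E[f(x)y^\top]=\mathbb E[f(x)x^\top]T^\top$.

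**Part 2.** Write $f(x)=P_1x$ and $g(z)=P_2z$, with $P_2\neq0$. Then (CI) gives $P_1CP_2^\top=0$, so $P_1$ has rank below $d$. For every $W$, some unit vector $w$ satisfies $w^\top WP_1=0$. Therefore $\mathbb E\|WP_1x-Tx\|^2\ge\mathrm{Var}(w^\top Tx)$.

**Part 3.** Let $V=\mathbf 1\{g(z)\in\mathcal V\}$ and $G(y)=\mathbb E[V\mid y]$. Differentiating the Gaussian density gives $\mathbb E[n_2V\mid y]=B\nabla G(y)$. Since $\mathbb E[n_1\mid n_2]=CB^{-1}n_2$, we get $\mathrm{Cov}(x,V\mid y)=C\nabla G(y)$. By (CI),
$$TC\,\nabla G(y)=\mathrm{Cov}\big(Tx-Wf(x),V\mid y\big)$$
for every $W$. Cauchy–Schwarz gives $\mathbb E\|\nabla G\|^2\le K\,\mathrm{exc}(f)$. The Gaussian Poincaré inequality, $\mathrm{Var}(G)\le\|\Sigma_y\|_{\mathrm{op}}\mathbb E\|\nabla G\|^2$, completes the proof. ∎

## C Proof of Theorem 2

Let $\mathcal U$ be the event in Definition 1, and let $\mathcal V$ be any output event of $g$. Define
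$$u(x)=\mathbb P(f(x)\in\mathcal U\mid x),\qquad v(z)=\mathbb P(g(z)\in\mathcal V\mid z),$$
$$F(y)=\mathbb E\,u(y+n_1),\qquad G(y)=\mathbb E\,v(y+n_2),\qquad J(y)=\mathbb E[u(y+n_1)v(y+n_2)].$$
The last three are Gaussian integrals of bounded functions, so they extend to entire functions of $\zeta=s+it\in\mathbb C^d$. By (CI), $J=FG$ almost everywhere on $\mathbb R^d$, and hence on all of $\mathbb C^d$. Since $|\phi_B(w-it)|=\phi_B(w)e^{t^\top B^{-1}t/2}$ for real $w$,
$$|G(s+it)|\le e^{t^\top B^{-1}t/2}. \tag{6}$$

We must show that $G$ is constant. We use three lemmas, proved in Sections C.1–C.3. Throughout, $n\sim\mathcal N(0,A)$.

**Lemma 2.** *For all $s,t\in\mathbb R^d$,*
$$|J(s+it)|\,e^{-t^\top A^{-1}t/2}\le K(1+\|t\|)^d\ \mathbb E\big[1+|G(s+i(\Lambda t+\Gamma n))|\big].$$

**Lemma 3.** *Every $\zeta=s+it$ is the center of a circle of radius at most one, lying in a complex line, whose points $s'+it'$ satisfy*
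$$|F(s'+it')|\,e^{-t'^\top A^{-1}t'/2}\ge e^{-K(1+\|s\|^3+\|t\|^{1/2})}.$$

**Lemma 4.** *Let $\gamma$ be entire on $\mathbb C$, with $|\gamma(\sigma+i\tau)|\le e^{k\tau^2}$ for some $k>0$. If $\log^+|\gamma(i\tau)|=o(|\tau|)$ as $|\tau|\to\infty$, then $\gamma$ is constant.*

**One step.** Apply the maximum principle to $G$ on the disc bounded by the circle of Lemma 3. On that circle $G=J/F$, so Lemmas 2 and 3 give
$$1+|G(s+it)|\le e^{K(1+\|s\|^3+\|t\|^{1/2})}\sup_{\substack{\|s'-s\|\le1\\ \|t'-t\|\le1}}\mathbb E\big[1+|G(s'+i(\Lambda t'+\Gamma n))|\big]. \tag{7}$$

**Iteration.** To track the shifts, let $D_0=\{0\}$ and
$$D_{j+1}=\{\Lambda(h+h'):h\in D_j,\ \|h'\|\le1\}.$$
By stability, these compact sets are uniformly bounded. Define
$$m_j(t)=\sup\{1+|G(s+i(t+h))|:\ \|s\|\le j,\ h\in D_j\}.$$
Then (7) gives
$$m_j(t)\le e^{K(1+j^3+\|t\|^{1/2})}\ \mathbb E\,m_{j+1}(\Lambda t+\Gamma n).$$

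Run the chain $t_{j+1}=\Lambda t_j+\Gamma n^{(j)}$ from $t_0=t$, with independent copies $n^{(j)}$ of $n$. Then $t_j=\Lambda^jt+\xi_j$, where $\xi_j$ is a centered Gaussian vector with covariance at most $S$. Choose $1\le N\le K\log(2+\|t\|)$ with $\|\Lambda^Nt\|\le1$. Iterating, and using $\|t_j\|^{1/2}\le K\|t\|^{1/2}+1+\|\xi_j\|$, we obtain
$$m_0(t)\le e^{KN(N^3+\|t\|^{1/2})}\ \mathbb E\Big[e^{K\sum_{j<N}\|\xi_j\|}\,m_N(t_N)\Big]. \tag{8}$$

Since $B\succ S$, we can fix $p>1$ with $p^2S\prec B$. By (6) and the boundedness of the sets $D_j$,
$$m_N(t_N)\le K\exp\big(\tfrac p2\,\xi_N^\top B^{-1}\xi_N\big).$$
Its $L^p$ norm is therefore bounded uniformly in $N$ and $t$.

Let $q$ be the conjugate exponent. By convexity,
$$\mathbb E\,e^{qK\sum_{j<N}\|\xi_j\|}\le\frac1N\sum_{j<N}\mathbb E\,e^{qKN\|\xi_j\|}\le e^{K'N^2}.$$
Hölder's inequality in (8) now yields
$$\log^+|G(it)|\le K(1+\|t\|^{2/3}).$$

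**Conclusion.** For each $w\in\mathbb R^d$, the function $\gamma(\omega)=G(\omega w)$ satisfies the hypotheses of Lemma 4. Hence $G(w)=G(0)$. As $\mathcal V$ was arbitrary, $g$ is uninformative. ∎

### C.1 Proof of Lemma 2

Let $\Delta=\Gamma A\Gamma^\top$. Nondegeneracy of the noise gives $\Delta\prec B$. Let $H$ be the entire extension of $v*\phi_{B-\Delta}$. As in (6), $|H(s+it)|\le e^{K\|t\|^2}$.

Given $(x,y)$, the law of $z$ is $\mathcal N(\Gamma x+\Lambda y,\,B-\Delta)$. Therefore
$$J(\zeta)=\int u(x)\,\phi_A(x-\zeta)\,H(\Gamma x+\Lambda\zeta)\,dx$$
for real $\zeta$, and by continuation for all $\zeta$. Substituting $x=s+r$ and using $\Gamma+\Lambda=I$,
$$|J(s+it)|\,e^{-t^\top A^{-1}t/2}\le\int\phi_A(r)\,|H(s+i\Lambda t+\Gamma r)|\,dr. \tag{9}$$

We next express $H$ through $G$. For real $\tau$,
$$\mathbb E\,\phi_B(w+\tau\Gamma n)=\phi_{B+\tau^2\Delta}(w).$$
Because $\Delta\prec B$, both sides are holomorphic in a neighborhood of $|\tau|\le1$. Take $\tau=i$ and integrate against $v$. Fubini's theorem applies, again because $\Delta\prec B$, and gives $H(\zeta)=\mathbb E\,G(\zeta+i\Gamma n)$.

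Consequently, for real $r$,
$$H(\zeta+\Gamma r)=\int\phi_A(w)\,G\big(\zeta+i\Gamma(w-ir)\big)\,dw=\int\phi_A(w+ir)\,G(\zeta+i\Gamma w)\,dw.$$
The second equality shifts the contour. This is allowed because, by (6) and $\Delta\prec B$, the integrand has Gaussian decay uniformly over bounded imaginary shifts. Taking absolute values,
$$\phi_A(r)\,|H(\zeta+\Gamma r)|\le\phi_A(0)\,\mathbb E|G(\zeta+i\Gamma n)|. \tag{10}$$

Split the integral (9) at $\|r\|=K_1(1+\|t\|)$. On the ball, use (10) with $\zeta=s+i\Lambda t$. The remaining part is at most
$$e^{K\|t\|^2}\,\mathbb P\big(\|n\|>K_1(1+\|t\|)\big),$$
which is at most one for a large constant $K_1$. ∎

### C.2 Proof of Lemma 3

We use Cartan's minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11):

> Let $\varphi$ be holomorphic on $|\omega|\le2e\rho$, with $\varphi(0)=1$, and let $0<\eta\le3e/2$. In $|\omega|\le\rho$, outside discs whose radii sum to at most $4\eta\rho$,
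> $$\log|\varphi(\omega)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\omega'|\le2e\rho}|\varphi(\omega')|.$$

**Step 1: sharpness bounds a Fourier transform from below.** Let $\chi_1$ be a smooth function on $\mathbb R$ with small compact support, with $\chi_1(0)=1$, and non-increasing on $[0,\infty)$. Let $\hat\mu$ be the characteristic function of the probability density $-\chi_1'$ on $(0,\infty)$. For $\xi\neq0$,
$$\int_0^\infty\chi_1(x)e^{i\xi x}\,dx=\frac{\hat\mu(\xi)-1}{i\xi}.$$
The left side is continuous and is positive at $\xi=0$. Also $\hat\mu(\xi)\ne1$ for $\xi\ne0$, and $\hat\mu$ vanishes at infinity. So the modulus is at least $1/(K(1+|\xi|))$.

With $\chi(x)=\prod_i\chi_1(x_i-x_i^0)$, Definition 1 gives
$$\Big|\int\chi(x)u(x)e^{ix^\top A^{-1}t}\,dx\Big|\ge K^{-1}(1+\|t\|)^{-d}. \tag{11}$$

**Step 2: a nearby point where $F$ is large.** Define
$$\Psi(\zeta)=e^{\zeta^\top A^{-1}\zeta/2}F(\zeta)=\int u(x)\phi_A(x)e^{x^\top A^{-1}\zeta}\,dx.$$
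Then $|\Psi(s+it)|\le e^{s^\top A^{-1}s/2}$.

The function $\chi/\phi_A$ is smooth and compactly supported. It therefore equals $\int\nu(\tau)e^{ix^\top A^{-1}\tau}d\tau$ for a Schwartz function $\nu$. The integral in (11) is then $\int\nu(\tau)\Psi(i(t+\tau))\,d\tau$.

Put $L=K_1(1+\|t\|)^{1/6}$. The region $\|\tau\|>L$ contributes at most $KL^{-6d}$, which is less than half the bound (11) when $K_1$ is large. Hence some $t^*$ satisfies
$$\|t^*-t\|\le L,\qquad|\Psi(it^*)|\ge K^{-1}(1+\|t\|)^{-d}.$$

**Step 3: the circle.** Parametrize a complex line through $it^*$ and $\zeta$ as $it^*+\omega w$, with $\|w\|=1$. Put
$$\varphi(\omega)=\frac{\Psi(it^*+\omega w)}{\Psi(it^*)},\qquad \rho=\|s\|+L+1.$$
By Step 2, $\log|\varphi|\le K\rho^2$ on $|\omega|\le2e\rho$. Cartan's theorem with $\eta=1/(16\rho)$ gives $\log|\varphi|\ge-K\rho^3$ on $|\omega|\le\rho$, outside discs whose diameters sum to at most $1/2$.

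Some circle centered at $\zeta$, with radius in $(0,1]$, avoids these discs, and it lies in $|\omega|\le\rho$. On this circle,
$$|F(s'+it')|\,e^{-t'^\top A^{-1}t'/2}=|\Psi(s'+it')|\,e^{-s'^\top A^{-1}s'/2}\ge e^{-K\rho^3}.$$
Finally, $\rho^3\le K(1+\|s\|^3+\|t\|^{1/2})$. ∎

### C.3 Proof of Lemma 4

For $\alpha,\beta>0$, consider $\gamma(\omega)e^{i\alpha\omega+i\beta\omega^2}$ in the first quadrant. At $\omega=\sigma+i\tau$, its modulus is at most $e^{k\tau^2-2\beta\sigma\tau}$. It is therefore at most one on the sector $0\le k\tau\le2\beta\sigma$. On the positive imaginary axis it is bounded by some $K_\alpha\ge1$ that does not depend on $\beta$.

The remaining sector has opening below $\pi/2$, and the function has order at most two. By the Phragmén–Lindelöf principle, it is bounded by $K_\alpha$ there as well. Letting $\beta\to0$ bounds $\gamma(\omega)e^{i\alpha\omega}$ in the first quadrant. Using $-\beta$ gives the same bound in the second.

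A bounded holomorphic function in the upper half-plane is bounded by its supremum on the real line. Hence $|\gamma(\omega)e^{i\alpha\omega}|\le1$ there, and letting $\alpha\to0$ gives $|\gamma|\le1$. The lower half-plane is symmetric, so Liouville's theorem applies. ∎

## D Proof of Theorem 3

Theorems 1 and 2 also hold with the two views exchanged.

**Part 2.** Suppose that $c_i>2a_ib_i/(a_i+b_i)$ for some $i$. After exchanging the views if necessary, $a_i\ge b_i$, so $0<c_i<\sqrt{a_ib_i}\le a_i$. By (3), Theorem 1 applies to coordinate $i$.

Let $f$ leave the other coordinates of $x$ unchanged, and let $g$ ignore the other coordinates of $z$. The noise pairs are independent across coordinates, so (CI) holds. The map $f$ is the identity near the origin and is therefore sharp.

Suppose instead that $c_i<2a_ib_i/(a_i+b_i)$ for all $i$. Then $0<c_i<2\min(a_i,b_i)$. By (3), the hypotheses of Theorem 2 hold for both orderings of the views.

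**Part 3.** Assume first that $0\prec C\prec A$ and $C\prec B$. The hypotheses on $\Lambda,B,S$ are invariant under a common linear change of coordinates, so we may check them with $C=I$. Then $\Lambda=I-A^{-1}$ is stable, and
$$S=A^{-1}(I-\Lambda^2)^{-1}=(2I-A^{-1})^{-1}\prec I\prec B.$$
Theorem 2 applies, and by symmetry it applies to both orderings.

Now let $C\prec0$, and let $(f,g)$ satisfy (CI). For any two output events, the identity $J=FG$ of Section C holds everywhere. Take an independent $n_0\sim\mathcal N(0,-C)$ and average:
$$\mathbb E\,J(y+n_0)=\mathbb E\big[F(y+n_0)G(y+n_0)\big].$$
Consider the model with covariances $(A-C,\,B-C,\,-C)$. The right side is the joint probability of the two events in this model. The vectors $n_0+n_1$ and $n_0+n_2$ are independent, so the left side is the product of their marginal probabilities in the same model. Thus $(f,g)$ satisfies (CI) in that model, which falls under the case just proved.

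**Part 1.** For $c>0$ this is Part 2, and for $c<0$ it is Part 3. ∎
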